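\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{A short derivation of the kurtosis of\\ von Neumann entanglement entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Huang, Wei, and Collaku for the fourth cumulant of von Neumann entropy over the Hilbert-Schmidt ensemble, for all subsystem dimensions $m\leq n$. The idea is to insert one reciprocal gamma function per eigenvalue into the moment generating function. Over the Wishart-Laguerre ensemble, the modified average is a triangular determinant. Removing the inserted factors produces the polygamma terms of the cumulant, and their coefficients are found by hand. The proof needs no correlation kernel, no polygamma summation, and no recursion over joint cumulants.
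\end{abstract}

\section{Introduction and the main result}\label{sec:intr}

Random pure states serve as a benchmark for the amount of entanglement between a quantum system and its environment. In the bipartite model of Page~\cite{Page93}, the low-order cumulants of the entanglement entropy are known exactly. The mean was conjectured in~\cite{Page93} and proved in~\cite{Foong94,Ruiz95}, the variance was conjectured in~\cite{VPO16} and proved in~\cite{Wei17}, and the third cumulant was found in~\cite{Bianchi19,Wei20}. The fourth cumulant is due to Huang, Wei, and Collaku~\cite{HWC21}. The purpose of this work is to give an elementary and self-contained proof of their formula.

We recall the model. Draw a unit vector uniformly from $\mathbb{C}^{m}\otimes\mathbb{C}^{n}$, where $m\leq n$, and let $\rho_A$ be its reduced density matrix on the first factor. The eigenvalues $\lambda_i\geq0$ of $\rho_A$ follow the Hilbert-Schmidt ensemble
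\begin{equation}\label{eq:f}
f(\bm\lambda)\propto\delta\Big(1-\sum_{i=1}^{m}\lambda_i\Big)\,\Delta^2(\bm\lambda)\prod_{i=1}^{m}\lambda_i^{n-m},\qquad \Delta(\bm\lambda)=\prod_{i<j}(\lambda_j-\lambda_i),
\end{equation}
and the von Neumann entropy is
\begin{equation}\label{eq:S}
S=-\tr(\rho_A\ln\rho_A)=-\sum_{i=1}^{m}\lambda_i\ln\lambda_i .
\end{equation}
Its cumulants are defined by $\ln\E_f[\ee^{-tS}]=\sum_{k\geq1}\kappa_k(-t)^k/k!$, and for $m\geq2$ its excess kurtosis is $\kappa_4/\kappa_2^2$. We write $\psi_k(z)=(\mathrm{d}/\mathrm{d}z)^{k+1}\ln\Gamma(z)$ for the polygamma functions, $(a)_k=a(a+1)\cdots(a+k-1)$ for the Pochhammer symbol, and $[t^k]$ for the coefficient of $t^k$. Throughout,
\begin{equation}\label{eq:not}
N=mn,\qquad N_j=N+j,\qquad M=\frac{m(m+1)}{2},\qquad c=\frac{M}{N}=\frac{m+1}{2n}.
\end{equation}

\begin{proposition}[Huang, Wei, and Collaku~\cite{HWC21}]\label{prop1}
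For all integers $1\leq m\leq n$, the entropy~\eqref{eq:S} over the ensemble~\eqref{eq:f} has fourth cumulant
\begin{equation}\label{eq:k4}
\kappa_4=d_1\psi_3(mn+1)+d_2\psi_3(n)+d_3\psi_2(n)+d_4\psi_1^2(n)+d_5\psi_1(n)+d_6,
\end{equation}
with $d_1,\dots,d_6$ as in table~\ref{t:d}.
\end{proposition}

\begin{table}[ht]
\centering
\caption{Coefficients of $\kappa_4$ in the notation~\eqref{eq:not}. The appendix expands them into the form printed in~\cite{HWC21}.}\label{t:d}
\medskip
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{ll}
\hline\hline
$d_1=$ & $-1$\\
$d_2=$ & $\dfrac{(m+n)(m^2+5mn+n^2+5)}{N_1N_2N_3}$\\
$d_3=$ & $\dfrac{m^2-1}{nN_1^2N_2^2N_3}\Big(4(3N+5)n^3+2(3N^2+3N-4)n-3mN_1N_2\Big)$\\
$d_4=$ & $\dfrac{6(m^2-1)(n^2-1)}{N_1^2N_2N_3}$\\
$d_5=$ & $\dfrac{m^2-1}{n^2N_1^3N_2^2N_3}\Big(3mN_1N_2^2-6(n^2-1)N_1N_2$\\
 & $\qquad\qquad-(9N^2+12N-8)nN_1-12(3N+5)n^3\Big)$\\
$d_6=$ & $-\dfrac{1}{N_1^3N_2^2N_3}\Big(6(5N+6)N_1N_2c^4+4(5N^2+30N+36)N_1c^3$\\
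 & $\qquad\qquad+6(2N^2+11N+13)N_2c^2+2(3N^3+24N^2+65N+56)c\Big)$\\[1ex]
\hline\hline
\end{tabular}
\end{table}

The proof in~\cite{HWC21} expands five integrals over the Laguerre correlation kernel into nested sums. These are reduced with about one hundred summation identities, after which seventeen unsimplifiable sums cancel. The simplest proof known to us is the later one of Huang and Wei~\cite{HW25}, whose method avoids the sums and applies to cumulants of every order. They use the Christoffel-Darboux formula to prove a decoupling theorem for joint cumulants of two auxiliary families of linear statistics. Three iterations of this theorem, implemented in computer algebra, give the fourth cumulant of an induced entropy, which is then converted to $\kappa_4$. Among related approaches, Toda lattice equations are used in~\cite{HWWF26} to rederive mean entropies, with a discussion of possible extensions to higher cumulants. Moments of $S$ can also be obtained by differentiating sum formulas for power moments~\cite{Bianchi19,vG26}.

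Our approach is to average, in place of $\ee^{-tS}$, the function
\begin{equation}\label{eq:W}
W_t(\bm\lambda)=\prod_{i=1}^{m}\lambda_i^{t\lambda_i}\frac{\Gamma(n)}{\Gamma(n+t\lambda_i)} .
\end{equation}
The additional gamma functions make the average explicit.

\begin{proposition}\label{prop2}
For all integers $1\leq m\leq n$ and all complex $t$,
\begin{equation}\label{eq:gen}
\E_f\bigg[\ee^{-tS}\prod_{i=1}^{m}\frac{\Gamma(n)}{\Gamma(n+t\lambda_i)}\bigg]=\sum_{l=0}^{\infty}\frac{(M-1)_l\,t^l}{l!}\,\frac{\Gamma(N)}{\Gamma(N+l+t)} .
\end{equation}
\end{proposition}

The term of first order in~\eqref{eq:gen} is Page's formula. The term of fourth order, supplemented by a few averages of polynomials, is proposition~\ref{prop1}. The polygamma functions in~\eqref{eq:k4} thus enter only as Taylor coefficients of $\ln\Gamma$, and they are never summed.

We have not found~\eqref{eq:gen}, or lemma~\ref{lem} from which it follows, in the literature. The tools are classical. The passage to the Wishart-Laguerre ensemble is that of~\cite{Page93}, used also in~\cite{HWC21,HW25}. Lemma~\ref{lem} deforms Heine's formula for the average characteristic polynomial and is proved by Andr\'eief's argument; see~\cite{Forrester} for both. The functions $\varphi_a$ in its proof are, up to rescaling and elementary factors, the Kendall-Ressel densities of probability theory (see~\cite{LM90}), and~\eqref{eq:lap} is a version of their known Laplace transform.

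Both propositions are proved in section~\ref{sec:deri}. Section~\ref{sec:rela} establishes the form~\eqref{eq:k4} and expresses its coefficients through averages weighted by $W_t$. Section~\ref{sec:int} computes these averages, and section~\ref{sec:coef} reads off table~\ref{t:d}.

\section{Derivation of the fourth cumulant}\label{sec:deri}

\subsection{Cumulant relation}\label{sec:rela}

Let $p_j$ and $e_j$ be the power sums and the elementary symmetric polynomials in $m$ variables, with $e_0=1$ and $e_j=0$ for $j>m$. Since $e_1(\bm\lambda)=1$, Newton's identities give
\begin{equation}\label{eq:newton}
p_2(\bm\lambda)=1-2e_2(\bm\lambda),\qquad p_3(\bm\lambda)=1-3e_2(\bm\lambda)+3e_3(\bm\lambda).
\end{equation}
For small real $t$ we have $W_t>0$, so $\langle P\rangle_t=\E_f[PW_t]/\E_f[W_t]$ is a probability average. Define
\begin{equation}\label{eq:B}
B_j(t)=\frac{\Gamma(N+1+t)}{\Gamma(N+1)}\,\E_f[e_jW_t],\qquad q_j(t)=\langle e_j\rangle_t=\frac{B_j(t)}{B_0(t)} .
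\end{equation}
These functions are analytic near $t=0$.

Taylor expansion of $\ln\Gamma(n+t\lambda_i)$ in~\eqref{eq:W} shows that, uniformly in $\bm\lambda$,
\begin{equation*}
\ee^{-tS}=\ee^{t\psi_0(n)}\,W_t\,\ee^{Y},\qquad Y=\sum_{j=2}^{4}\frac{t^j}{j!}\psi_{j-1}(n)\,p_j+O(t^5).
\end{equation*}
As $Y=O(t^2)$, we have $\ln\langle\ee^Y\rangle_t=\langle Y\rangle_t+\frac12\big(\langle Y^2\rangle_t-\langle Y\rangle_t^2\big)+O(t^6)$. Hence
\begin{align}
\ln\E_f[\ee^{-tS}]={}&t\psi_0(n)-\ln\frac{\Gamma(N+1+t)}{\Gamma(N+1)}+\ln B_0(t)\nonumber\\
&+\sum_{j=2}^{4}\frac{t^j}{j!}\psi_{j-1}(n)\langle p_j\rangle_t+\frac{t^4}{8}\psi_1^2(n)\Var_f(p_2)+O(t^5).\label{eq:cgf}
\end{align}
Comparing coefficients of $t^4/4!$ and using~\eqref{eq:newton}, we obtain~\eqref{eq:k4} with
\begin{equation}\label{eq:d}
\begin{aligned}
d_1&=-1, & d_2&=\E_f[p_4], & d_3&=12\big(q_3'(0)-q_2'(0)\big),\\
d_4&=3\Var_f(p_2),\quad & d_5&=-12q_2''(0),\quad & d_6&=(\ln B_0)^{(4)}(0).
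\end{aligned}
\end{equation}
It remains to evaluate these numbers.

\subsection{Calculation of the weighted averages}\label{sec:int}

Consider the Wishart-Laguerre density
\begin{equation}\label{eq:g}
g(\bm\theta)\propto\Delta^2(\bm\theta)\prod_{i=1}^{m}\theta_i^{n-m}\ee^{-\theta_i},\qquad\bm\theta\in(0,\infty)^m .
\end{equation}
The substitution $\bm\theta=r\bm\lambda$, $r=\sum_i\theta_i$, has Jacobian $r^{m-1}$. It shows that $\bm\lambda$ has density $f$ and is independent of $r$, whose density is $r^{N-1}\ee^{-r}/\Gamma(N)$.

In this subsection, integrals over unbounded domains are formal power series in $t$, integrated coefficient by coefficient. Each coefficient of $W_t(\bm\theta)$ is a polynomial in the $\theta_i$ and $\theta_i\ln\theta_i$, so it is integrable against $g$. We will twice use the rule
\begin{equation}\label{eq:rule}
[t^k]\,F(x,tx)=x^k\,[z^k]\,F(x,z).
\end{equation}

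Define polynomials $\chi_j(x)$, whose coefficients are polynomials in $t$, by
\begin{equation}\label{eq:chi}
\sum_{j=0}^{\infty}\chi_j(x)\frac{y^j}{j!}=(1-y)^{n-1}(1-t-y)\,\ee^{xy}(1-y)^{tx}.
\end{equation}
Since $y+t\ln(1-y)=(1-t)y+O(y^2)$, the polynomial $\chi_j$ has degree $j$ and leading coefficient $(1-t)^{j+1}$.

\begin{lemma}\label{lem}
For $1\leq m\leq n$, as formal power series in $t$,
\begin{equation}\label{eq:heine}
(1-t)^{M+m+1}\,\E_g\bigg[W_t(\bm\theta)\prod_{l=1}^{m}(x-\theta_l)\bigg]=\chi_m(x).
\end{equation}
\end{lemma}

\begin{proof}
For $a>0$ let $\varphi_a(x)=x^{a-1+tx}\ee^{-x}/\Gamma(a+tx)$. By~\eqref{eq:rule}, for $y$ near $0$,
\begin{align}
[t^k]\int_0^\infty\ee^{xy}(1-y)^{tx}\varphi_a(x)\dd x&=[z^k]\,\frac{(1-y)^z}{\Gamma(a+z)}\int_0^\infty x^{a+k+z-1}\ee^{-(1-y)x}\dd x\nonumber\\
&=(1-y)^{-a-k}\,[z^k](a+z)_k=(1-y)^{-a-k}.\label{eq:lap}
\end{align}
The gamma integral converges uniformly for complex $(y,z)$ near $(0,0)$, so coefficients in $y$ and $z$ may be extracted under the integral sign. The series in $t$ with the coefficients~\eqref{eq:lap} is $(1-y)^{1-a}/(1-t-y)$. The integral of~\eqref{eq:chi} against $\varphi_a$ is therefore $(1-y)^{n-a}$, that is,
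\begin{equation}\label{eq:pair}
\int_0^\infty\chi_j(x)\varphi_a(x)\dd x=(a-n)_j .
\end{equation}

We now write one factor $\Delta$ in~\eqref{eq:g} in terms of the $\varphi_a$ and the other in terms of the $\chi_j$. For $0\leq i\leq m-1$,
\begin{equation*}
\varphi_{n-i}(x)=\frac{x^{n-m+tx}\ee^{-x}}{\Gamma(n+tx)}\,Q_i(x),\qquad Q_i(x)=x^{m-1-i}(n-i+tx)_i .
\end{equation*}
The polynomial $Q_i$ has degree at most $m-1$, and its lowest term $(n-i)_i\,x^{m-1-i}$ is nonzero and free of $t$. By triangularity, $\det(Q_i(\theta_l))$ equals $\Delta(\bm\theta)$ times a nonzero constant free of $t$. Similarly, with $\theta_{m+1}=x$, the leading coefficients of the $\chi_j$ give
\begin{equation*}
\det\big(\chi_j(\theta_l)\big)_{0\leq j\leq m,\;1\leq l\leq m+1}=(1-t)^{M+m+1}\Delta(\bm\theta)\prod_{l=1}^{m}(x-\theta_l).
\end{equation*}
Up to a factor free of $t$ and $x$, the left side of~\eqref{eq:heine} is thus
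\begin{equation*}
\int_{(0,\infty)^m}\det\big(\chi_j(\theta_l)\big)\,\det\big(\varphi_{n-i}(\theta_l)\big)_{0\leq i\leq m-1,\;1\leq l\leq m}\dd\theta_1\cdots\dd\theta_m .
\end{equation*}
By antisymmetry, the $m!$ terms of the second determinant contribute equally. Integrate its diagonal term into the columns of the first determinant. By~\eqref{eq:pair}, the resulting matrix has in row $j$ the entries $(-i)_j$, $i=0,\dots,m-1$, followed by $\chi_j(x)$. It is triangular because $(-i)_j=0$ for $j>i$. Hence the left side of~\eqref{eq:heine} is $\chi_m(x)$ times a factor free of $t$ and $x$. This factor is $1$, since both sides are monic at $t=0$.
\end{proof}

Put $s=t/(1-t)$, so that
\begin{equation*}
1-t-y=(1-t)(1-y)\Big(1-\frac{sy}{1-y}\Big),\qquad y+t\ln(1-y)=(1-t)\,y\Big(1-s\sum_{l\geq1}\frac{y^l}{l+1}\Big).
\end{equation*}
The coefficient of $x^{m-j}$ in~\eqref{eq:heine} then reads $\E_g[e_jW_t]=(1-t)^{-M-j}U_j(s)$, where
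\begin{equation}\label{eq:U}
U_j(s)=(-m)_j\,[y^j]\,(1-y)^n\Big(1-\frac{sy}{1-y}\Big)\Big(1-s\sum_{l\geq1}\frac{y^l}{l+1}\Big)^{m-j}.
\end{equation}
This remains true for $j>m$, where both $e_j$ and $(-m)_j$ vanish.

To return to the Hilbert-Schmidt ensemble, note that $W_t(r\bm\lambda)=r^{tr}W_{tr}(\bm\lambda)$. By~\eqref{eq:rule} and the independence of $r$ and $\bm\lambda$,
\begin{equation*}
[t^k]\,\E_g[e_jW_t]=[z^k]\,\E[r^{j+k+z}]\,\E_f[e_jW_z]=[z^k]\,\frac{\Gamma(N+j+k+z)}{\Gamma(N)}\,\E_f[e_jW_z].
\end{equation*}
In the notation~\eqref{eq:B}, we have proved that
\begin{equation}\label{eq:master}
N\,[z^k]\,(N+1+z)_{j+k-1}B_j(z)=[t^k]\,(1-t)^{-M-j}\,U_j\Big(\frac{t}{1-t}\Big),\qquad j+k\geq1 .
\end{equation}
Together with $B_0(0)=1$, these equations determine the Taylor coefficients of each $B_j$ one after another.

\begin{proof}[Proof of proposition~\ref{prop2}]
Both sides of~\eqref{eq:gen} are entire, so it suffices to show that near $z=0$
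\begin{equation}\label{eq:B0}
B_0(z)=\frac{N+z}{N}\sum_{l=0}^{\infty}\frac{(M-1)_l\,z^l}{l!\,(N+z)_l}.
\end{equation}
The right side equals $1$ at $z=0$. Inserted in the left side of~\eqref{eq:master} with $j=0$, it gives
\begin{equation*}
\sum_{l=0}^{k}\frac{(M-1)_l}{l!}\,[z^{k-l}](N+l+z)_{k-l}=\sum_{l=0}^{k}\frac{(M-1)_l}{l!}=[t^k](1-t)^{-M}.
\end{equation*}
Since $U_0=1$, this is the required value.
\end{proof}

\subsection{Evaluation of the coefficients}\label{sec:coef}

We evaluate the entries of~\eqref{eq:d} in turn. From now on $q_j$, $q_j'$, and $q_j''$ denote values at $t=0$.

\paragraph{Coefficients $d_2$ and $d_4$.}
These are known polynomial moments; see~\cite{Lubkin78,SC03} for the mean and variance of the purity $p_2$. We derive them by the usual integration by parts. For $k\geq1$ and a polynomial $F$, the integral of $\sum_i\partial_i(\theta_i^{k+1}Fg)$ vanishes, which says that
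\begin{equation*}
\E_g[p_{k+1}F]=\E_g\bigg[\Big((m+n)p_k+\sum_{l=1}^{k-1}p_lp_{k-l}\Big)F+\sum_{i=1}^{m}\theta_i^{k+1}\partial_iF\bigg].
\end{equation*}
Take $F=1$ with $k=1,2,3$, and $F=p_2$ with $k=1$. For $P$ homogeneous of degree $j$ we have $\E_g[P]=(N)_j\E_f[P]$. With $\sigma=m+n$, it follows that
\begin{align*}
N_1\E_f[p_2]&=\sigma, & N_3\E_f[p_4]&=\sigma\E_f[p_3]+2\E_f[p_2],\\
N_2\E_f[p_3]&=\sigma\E_f[p_2]+1, & N_3\E_f[p_2^2]&=\sigma\E_f[p_2]+2\E_f[p_3].
\end{align*}
Therefore
\begin{equation*}
d_2=\frac{\sigma(\sigma^2+3N+5)}{N_1N_2N_3},\qquad d_4=3\bigg(\frac{(N+4)\sigma^2+2N_1}{N_1N_2N_3}-\frac{\sigma^2}{N_1^2}\bigg)=\frac{6(N_1^2-\sigma^2)}{N_1^2N_2N_3}.
\end{equation*}
These agree with table~\ref{t:d}, as $N_1^2-\sigma^2=(m^2-1)(n^2-1)$.

\paragraph{Coefficient $d_3$.}
Write $U_j(s)=N(u_j+v_js+w_js^2+\cdots)$. From~\eqref{eq:U},
\begin{align*}
(u_2,v_2,w_2)&=(m-1)\Big(\frac{n-1}{2},\ \frac m2-\frac{2c}{3},\ \frac{(m-2)c}{4}\Big),\\
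(u_3,v_3)&=(m-1)(m-2)\Big(\frac{(n-1)(n-2)}{6},\ \frac{(m-1)(n-1)}{4}-\frac m3+\frac c2\Big).
\end{align*}
Let $H_j=\sum_{l=1}^{j}1/N_l$. We insert $B_j(z)=B_0(z)q_j(z)$ in~\eqref{eq:master}, noting that $B_0'(0)=c$ by~\eqref{eq:B0}. The cases $k=0$ and $k=1$ are
\begin{equation*}
(N+1)_{j-1}\,q_j=u_j,\qquad (N+1)_j\big(q_j'+(c+H_j)q_j\big)=(M+j)u_j+v_j .
\end{equation*}
Eliminate $q_j$, and use $m=2nc-1$ and $(n-l)/N_l=2n^2c/N_l-1$. This gives
\begin{align}
N_1N_2\,q_2'&=v_2-\Big(2c+\frac1{N_1}\Big)u_2=(m-1)c\,\Big(\frac13-\frac{n^2}{N_1}\Big),\label{eq:q2}\\
N_1N_2N_3\,q_3'&=v_3-\Big(3c+\frac2{N_1}+\frac1{N_2}\Big)u_3\nonumber\\
&=\frac{(m-1)(m-2)c}{6}\Big(2n-3-\frac{4n^2(n-2)}{N_1}-\frac{2n^2(n-1)}{N_2}\Big).\label{eq:q3}
\end{align}
Since $2(m-1)c=(m^2-1)/n$, the coefficient $d_3=12(q_3'-q_2')$ is $(m^2-1)/(nN_1^2N_2^2N_3)$ times
\begin{multline*}
(m-2)\big((2n-3)N_1N_2-(6N+10)n^3+(10N+18)n^2\big)-2(N_1-3n^2)N_2N_3\\
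=4(3N+5)n^3+2(3N^2+3N-4)n-3mN_1N_2,
\end{multline*}
as in table~\ref{t:d}.

\paragraph{Coefficient $d_5$.}
By~\eqref{eq:B0}, $B_0''(0)=c(M-1)/N_1$. The case $j=k=2$ of~\eqref{eq:master} is then
\begin{multline*}
N_1N_2N_3\bigg(q_2''+2(c+H_3)q_2'+\Big(\frac{c(M-1)}{N_1}+2cH_3+\frac{6}{N_1N_3}\Big)q_2\bigg)\\
=(M+2)(M+3)u_2+2(M+3)v_2+2w_2 .
\end{multline*}
Substitute $q_2=u_2/N_1$ and $M=cN$. The multiples of $u_2$, collected on the right, add up to
\begin{equation*}
-\frac{2u_2}{N_1}\big(N(2N+3)c^2+(7N+8)c+3\big),\qquad\text{where}\quad-\frac{2u_2}{N_1}=(m-1)\Big(1-\frac{2n^2c}{N_1}\Big).
\end{equation*}
With~\eqref{eq:q2} and $3+3m=6nc$, we find $N_1N_2N_3\,q_2''=(m-1)c\,R$, where
\begin{align*}
R={}&(2N^2+N-2)c+\Big(N+\frac12\Big)m+7N+3+6n\\
&-\frac{2n^2}{N_1}\big(N(2N+3)c^2+(6N+5)c+3\big)-2N_3H_3\Big(\frac13-\frac{n^2}{N_1}\Big).
\end{align*}
Setting $m=N/n$ and $c=(N+n)/(2n^2)$ and collecting powers of $n$, this becomes
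\begin{equation*}
R=-\frac{1}{N_1}\bigg(\frac{NN_2}{2n^2}+\frac1n-\frac{9N^2+12N-8}{6N_2}-n-\frac{2(3N+5)n^2}{N_1N_2}\bigg).
\end{equation*}
Hence $d_5=-12q_2''=-6(m^2-1)R/(nN_1N_2N_3)$ is the entry of table~\ref{t:d}.

\paragraph{Coefficient $d_6$.}
By~\eqref{eq:B0}, the derivatives $b_k=B_0^{(k)}(0)$ are
\begin{gather*}
b_1=c,\qquad b_2=\frac{c(M-1)}{N_1},\qquad b_3=\frac{c(M^2-1)}{N_1N_2}-\frac{3c(M-1)}{N_1^2},\\
b_4=\frac{c(M^2-1)(M+2)}{N_1N_2N_3}-\frac{4c(M^2-1)(2N+3)}{N_1^2N_2^2}+\frac{12c(M-1)}{N_1^3}.
\end{gather*}
We have $d_6=b_4-4b_3b_1-3b_2^2+12b_2b_1^2-6b_1^4$. With $M=cN$, the coefficients of $c^4$, $c^3$, $c^2$, and $c$ in this expression are respectively
\begin{align*}
\frac{N^3}{N_1N_2N_3}-\frac{4N^2}{N_1N_2}-\frac{3N^2}{N_1^2}+\frac{12N}{N_1}-6&=-\frac{6(5N+6)}{N_1^2N_2N_3},\\
\frac{2N^2}{N_1N_2N_3}-\frac{4N^2(2N+3)}{N_1^2N_2^2}+\frac{18N}{N_1^2}-\frac{12}{N_1}&=-\frac{4(5N^2+30N+36)}{N_1^2N_2^2N_3},\\
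-\frac{N}{N_1N_2N_3}+\frac{12N}{N_1^3}+\frac{4}{N_1N_2}-\frac{15}{N_1^2}&=-\frac{6(2N^2+11N+13)}{N_1^3N_2N_3},\\
-\frac{2}{N_1N_2N_3}+\frac{4(2N+3)}{N_1^2N_2^2}-\frac{12}{N_1^3}&=-\frac{2(3N^3+24N^2+65N+56)}{N_1^3N_2^2N_3}.
\end{align*}
This is the last entry of table~\ref{t:d}, and the proof of proposition~\ref{prop1} is complete.\hfill$\square$

\section{Conclusion}

We have derived the fourth cumulant of von Neumann entropy over the Hilbert-Schmidt ensemble, for all $m\leq n$, from a gamma integral, a triangular determinant, and an integration by parts. The relation~\eqref{eq:d} also gives each coefficient a meaning. For instance, the coefficient of $\psi_1^2(n)$ is three times the variance of the purity.

The first three cumulants were not used in the proof. They are recovered from the lower-order terms of~\eqref{eq:cgf}:
\begin{align*}
\kappa_1&=\psi_0(N+1)-\psi_0(n)-c,\\
\kappa_2&=-\psi_1(N+1)+\frac{m+n}{N_1}\psi_1(n)-\frac{c(c+1)}{N_1},\\
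\kappa_3&=\psi_2(N+1)-\frac{(m+n)^2+N_1}{N_1N_2}\psi_2(n)+\frac{(m^2-1)(N_1-3n^2)}{nN_1^2N_2}\psi_1(n)\\
&\qquad-\frac{c\,(4N_1c^2+3N_2c+2N+5)}{N_1^2N_2}.
\end{align*}

\appendix
\section{Expanded form of the coefficients}

The entries $d_1$, $d_2$, and $d_4$ of table~\ref{t:d} are already in the form given in~\cite{HWC21}. For the others we substitute~\eqref{eq:not}. The bracket in $d_3$ is
\begin{equation*}
6m^2n^3-3m^3n^2-9m^2n+12mn^4+6mn^2-6m+20n^3-8n .
\end{equation*}
The bracket in $d_5$ is
\begin{align*}
&3m^4n^3-9m^3n^4+15m^3n^2-6m^2n^4-21m^2n^3+6m^2n^2+24m^2n-36mn^4\\
&\quad-18mn^3-4mn^2+18mn+12m-60n^3-12n^2+8n+12 .
\end{align*}
The bracket in $d_6$ is $(m+1)/(8n^4)$ times
\begin{align*}
&(15N^3+63N^2+84N+36)(m+1)^3+(20N^3+140N^2+264N+144)(m+1)^2n\\
&\quad+(24N^3+180N^2+420N+312)(m+1)n^2+(24N^3+192N^2+520N+448)n^3\\
&=15m^6n^3+20m^5n^4+45m^5n^3+63m^5n^2+24m^4n^5+40m^4n^4+185m^4n^3\\
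&\quad+189m^4n^2+84m^4n+24m^3n^6+24m^3n^5+200m^3n^4+295m^3n^3+453m^3n^2\\
&\quad+252m^3n+36m^3+192m^2n^5+180m^2n^4+560m^2n^3+591m^2n^2+396m^2n\\
&\quad+108m^2+520mn^4+420mn^3+576mn^2+372mn+108m\\
&\quad+448n^3+312n^2+144n+36 .
\end{align*}
These are the polynomials in table~1 of~\cite{HWC21}.

\end{document}
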